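# Doubly Logarithmic Space per Counter for Approximating the Frequency of Items in a Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating how often an item has appeared is a basic task in the analysis of network traffic and other data streams. For a stream whose length and range are at most $N$, Count Sketch estimates the frequency of a queried item within $\epsilon\sqrt{F_2}$ using $\mathrm O(\epsilon^{-2})$ counters of $\mathrm O(\log N)$ bits, where $F_2$ is the second frequency moment. For streams without deletions, the previous lower bound was $\Omega(\epsilon^{-2})$ bits.

This paper shows that a constant number of bits per counter is not enough. For $\epsilon\le1/50$ and $\epsilon^2N$ sufficiently large, every one-pass algorithm that answers a query with probability $2/3$ needs $\Omega(\epsilon^{-2}\log\log(\epsilon^2N))$ bits, even if random bits are free. The hard streams have a *frequency distribution* that is spread over many classes. We also give an algorithm for insertion-only streams that uses $\mathrm O(\epsilon^{-2}\log\log N+\log^CN)$ bits, for an absolute constant $C$. Hence the space complexity is $\Theta(\epsilon^{-2}\log\log N)$ when $\log^CN\le\epsilon^{-2}\le N^{0.9}$.

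**Keywords:** Streaming algorithm, Frequency estimation, Frequency distribution, Space lower bound

## 1 Introduction

A traffic monitor cannot keep a counter for every address. It keeps a small summary and later asks how often a given address appeared. The number of bits that such a summary needs is one of the first questions about data streams.

For *frequency estimation*, the Count Sketch of Charikar, Chen and Farach-Colton [10] achieves error $\epsilon\sqrt{F_2}$ with constant probability in $\mathrm O(\epsilon^{-2}\log N)$ bits. With deletions this is optimal as long as $\epsilon^{-2}$ is at most a small power of $N$ [4, 5]. Without deletions, the best lower bound we know is $\Omega(\epsilon^{-2})$, which follows from the indexing problem. The insertion-only *heavy hitter* algorithms [7, 8] use fewer words than Count Sketch, but their words still have $\log N$ bits. For the weaker error $\epsilon N$, Bhattacharyya, Dey and Woodruff [3] showed that much shorter counters suffice.

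For the *frequency moment* $F_2$ [1], Braverman and Zamir [6] proved the lower bound $\Omega(\epsilon^{-2}\log(\epsilon^2N))$ by adding up information over many time scales. In the other direction, short signatures give an optimal constant-factor approximation of $F_p$ for $p>3$ [9]. Braverman et al. [4] detect a randomly placed item of frequency $\sqrt N$ in a uniform stream with $\mathrm O(\log\log N\log\log\log N)$ bits, given a free clock and free randomness.

The *frequency distribution* records how many items have frequency at least $2^j$, for each $j$. Yim, Yamauchi, Kijima and Yamashita [16] estimate it in small space for streams satisfying a condition on the distribution itself. Their error comes from light items that are mistaken for frequent ones. The related rarity and profile problems are studied in [11, 12].

### Our Results

We show that separating a frequent item from lighter ones has an additional cost when the lighter ones populate many classes of the frequency distribution.

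- **Lower bound (Theorem 3.2, the main result).** For $\epsilon\le1/50$ and $\epsilon^2N$ sufficiently large, one-pass frequency estimation with error $\epsilon\sqrt{F_2}$ needs $\Omega(\epsilon^{-2}\log\log(\epsilon^2N))$ bits.
- **Frequency distribution (Corollary 3.3).** Suppose that $j$ is large, $F_2=\mathrm O(k4^j)$, and $N$ is at least a constant times $k^216^j$. Then $\Omega(k\log j)$ bits are needed even to distinguish "some frequency is at least $2^j$" from "all frequencies are below $2^{j/2}$".
- **Tightness (Theorem 3.4).** In insertion-only streams, $\mathrm O(\epsilon^{-2}\log\log N+\log^CN)$ bits suffice for frequency estimation.

The lower bound uses the Hellinger-distance method of [2]. Its accounting of retained information follows the ideas of [5, 6]. In [6] every scale contributes its own term to a sum. That does not suffice here, because $D$ classes have to share the second moment, and their terms add up to only $\mathrm O(\epsilon^{-2})$. The new step shows that short memory for one class forces repeated inspections of the same item, and that the repetitions for different classes cannot be shared.

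**Organization** Section 2 defines the problem and explains the idea of the lower bound. Section 3 gives the hard streams, the algorithm and the theorems. All proofs are in Appendix A.

## 2 Preliminary

### 2.1 Problem Definition

A stream is a sequence of at most $N$ elements of $[1,N]$. There are no deletions. Let $n_e$ be the frequency of $e$, let $F_2=\sum_en_e^2$, and call $\sqrt{F_2}$ the *norm* of the stream. Following [16], put $C_j=\{e:n_e\ge2^j\}$. For example, the stream $7,4,7,9,7,4,7$ has $F_2=21$ and $(|C_0|,|C_1|,|C_2|)=(3,2,1)$.

An algorithm reads the stream once and then receives an element $e$. It solves *$\epsilon$-frequency estimation* if, for every stream and every $e$, its output is within $\epsilon\sqrt{F_2}$ of $n_e$ with probability at least $2/3$.

It uses $s$ bits if it has at most $2^s$ memory states. In the lower bounds it may also read a random string for free. In the upper bound all stored randomness is counted.

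### 2.2 An Idea of the Lower Bound

This subsection is informal. The stream is divided into rounds. Its background consists of single occurrences and of *bursts*, in which an element appears in every round of an interval. There are $D$ burst lengths, each carrying a $1/D$ share of the bursts' second moment. The frequent element consists of many bursts of one length, placed at unpredictable times.

To notice an element among the single occurrences, an algorithm must inspect it, and its memory limits the number of inspections per element. After noticing a burst, it must keep a note until the next burst could arrive. A note of $o(\log D)$ bits also matches many elements that had no burst. Since the time of the next burst is unknown, each such element is inspected several times, at distances determined by the burst length.

However, $q$ points on a line can have consecutive gaps at fewer than $q$ different scales. So the inspections cannot be afforded for all $D$ lengths, and the notes must have $\Omega(\log D)$ bits.

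## 3 Lower Bound and Algorithm

### 3.1 Hard Streams

Let $g$ be a large power of two, $j\ge g^{14}$ an integer, $k\ge1$ and $N\ge441k4^j$. Put
$$T=2^j,\quad \gamma=g^2,\quad R=4g^3,\quad D=g^{13},\quad \tau=4\gamma T .$$
Then $R^{D+1}\le\sqrt T$. There are $\tau$ rounds. A *level-$a$ block* is one of the intervals obtained by cutting the rounds into consecutive groups of $R^a$. Put
$$p_0=\frac{kT^2}{N\tau},\qquad p_a=\frac{kT^2}{DN\tau R^a}\quad(1\le a\le D).$$

**Algorithm 1** Generating the hard streams

```
Background stream
1: For each element f and each block J of level a = 0,...,D, draw an
   independent bit X(f,J), equal to 1 with probability p_a.
2: In round t, list once, in increasing order, each f such that
   X(f,J) = 1 for some block J containing t.

Query
3: Choose e from [1,N] uniformly.

Planted stream
4: Choose a from {1,...,D} and r from {1,2,4,...,g/2} uniformly.
5: Cut the rounds into periods of 2γ level-a blocks, and cut the
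   periods into windows of 2r periods.
6: In each of the first r periods of each window, choose one of the
   first γ level-a blocks, uniformly and independently.
7: Modify the background so that e appears in every round of every
   chosen block.
```

We call each chosen block a *planted burst*. The planted bursts contain exactly $\tau/(4\gamma)=T$ rounds. Every window lies inside one level-$(a+1)$ block.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $g\ge1/c$, and let an algorithm use at most $ck\log_2g$ bits. Then its outputs for the query $e$ on the background stream and on the planted stream have total variation distance at most $1/10$.*

**Theorem 3.2.** *If $\epsilon\le1/50$ and $\epsilon^2N$ exceeds a sufficiently large constant, then $\epsilon$-frequency estimation requires $\Omega(\epsilon^{-2}\log\log(\epsilon^2N))$ bits.*

**Corollary 3.3.** *Let $j$ be sufficiently large, $k\ge1$ and $N\ge441k^216^j$. Suppose that an algorithm distinguishes $|C_j|\ge1$ from $|C_{\lceil j/2\rceil}|=0$ with probability $2/3$, on all streams with $F_2\le441k4^j$. Then it uses $\Omega(k\log j)$ bits.*

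### 3.2 Main Algorithm

**Theorem 3.4.** *There is an absolute constant $C$ such that $\epsilon$-frequency estimation can be solved with $\mathrm O(\epsilon^{-2}\log\log N+\log^CN)$ bits.*

Together with Theorem 3.2, this gives the following.

**Corollary 3.5.** *For large $N$ and $\log^CN\le\epsilon^{-2}\le N^{0.9}$, the space complexity of $\epsilon$-frequency estimation is $\Theta(\epsilon^{-2}\log\log N)$ bits.*

The algorithm inspects a changing part of the range and keeps short signatures of elements that continue to appear. This idea comes from [4, 9]. The clock and the shared counters below make it work for arbitrary order and arbitrary frequency distributions. The notation of this subsection is independent of Section 3.1.

**Tools.** Let $L=\lceil\log_2N\rceil$, and assume that $N$ is large. "With high probability" means with probability $1-N^{-c}$ for any desired constant $c$. For a weighted substream with frequency vector $x$, the following hold with high probability.

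- **(T1)** $\mathrm O(L^2)$ bits estimate $\|x\|_2$ within 1% [1].
- **(T2)** $\mathrm O(L^2/\xi^2)$ bits give *lower estimates* in $[x_f-\xi\|x\|_2,\ x_f]$ for all $f$. This is Count Sketch [10] with its error bound subtracted. We use $\xi=1/25$ unless stated otherwise.
- **(T3)** Let $Y$ be the median of $\mathrm O(L)$ independent copies of $|\sum_f\sigma_fx_f|$, with pairwise independent random signs $\sigma_f$. Then $|Y-x_f|\le3(\sum_{f'\ne f}x_{f'}^2)^{1/2}$ for all $f$, by the Chebyshev and Chernoff bounds.

**Parameters.** We first describe a *core* with error $\mathrm O(\sqrt{F_2/\kappa})$, where $\kappa$ is a power of four and $L\le\kappa\le L^{\mathrm O(1)}$. Let $\Lambda$ be the least power of two that is at least $(\kappa L)^2$, and let $B=\Lambda^2$. The core repeats each input element $B^2$ times and divides its answer by $B^2$. Frequencies inside the core refer to the repeated stream.

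Using (T1), it maintains a nondecreasing power of two $\rho\ge B$ with $\|x\|_2\le\rho\le\max(B,4\|x\|_2)$. Here $x$ includes the arriving element. It runs one instance of Algorithm 2 for each power of two $M=2^h$ in $[B,4B^2N]$, and discards the instance when $\rho>\sqrt\kappa M$. A query is answered by the instance with $M=\rho/\sqrt\kappa$.

**Clock.** An instance stamps arrivals with *ticks* $0,\dots,BM-1$. A level-$a$ block is now an aligned interval of $2^a$ ticks, and an *epoch* is a level-$h$ block. For $0\le i\le\log_2(BM)$ put $\theta_i=2^i/B$ and
$$\varphi_i(y)=\frac{y^2}{L\theta_i}+y\min\Big(1,\frac y{\theta_i}\Big)^2 .$$
Let $n_f(J)$ count the arrivals of $f$ stamped in $J$. Let $\Phi$ be the sum of $\sum_f\varphi_i(n_f(J))$ over all $i$ and over the present and previous level-$i$ blocks $J$. Lemma A.6 estimates $\Phi$ within a constant factor.

**Records.** Each element has a uniform *name* in $[1,\Lambda^{30}]$, and a uniform *anchor* tick in each epoch. Its anchors are pairwise independent and are independent of its name. They are generated from a seed, and the seeds of different elements are 3-wise independent. This takes $\mathrm O(L)$ bits.

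For a block $J$ of level at most $h$, let $W(J)$ be the $B|J|$ ticks starting with $J$. The *cell* $(\nu,J)$ is the set of elements that have name $\nu$ and an anchor in $J$. Replacing $J$ by its parent enlarges both the cell and $W(J)$.

A *record* is a pair $(\nu,J)$ with a counter. The table has $c_2(\sqrt\kappa\rho/M+L)\le\Lambda$ slots for records. Here $c_1$, used below, and then $c_2$ are sufficiently large constants.

**Meters.** An arrival is *watched at level $a$* if its element has an anchor in one of the last $B$ level-$a$ blocks, counting the present one. The level-$a$ *meter* splits each watched arrival into $\Lambda^3$ pieces of weight $\Lambda^{-3}$. It cuts the sequence of pieces into *segments*, closing a segment when its estimated norm reaches $w=2^a/\Lambda^3$.

At the start of a segment, the meter picks a uniform slot number in $[1,\Lambda]$. If that slot holds a level-$a$ record, it computes (T3) for the pieces belonging to the record's cell. If the record stays until the segment closes, the meter rounds $Y$ down to a multiple of $u=2^a/\Lambda^{10}$ and adds $\Lambda$ times the result to the counter.

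**Algorithm 2** One instance of the core

```
For each arriving element f
1: While the estimate of Φ exceeds c1·√κ·ρ, advance the clock one tick.
   Stamp the arrival. Delete every record (ν,J) whose W(J) has ended.
2: Feed the arrival to the meter of each level at which it is watched.
   When the counter of a record (ν,J) of level a < h reaches 2^a,
   promote it: replace it by (ν, parent of J) with counter 0, or just
   delete it if that record is already present.
3: For each present block J of level at most h holding an anchor of f:
   apply (T2) to the arrivals in J of the elements with an anchor in J.
   If the lower estimate for f is at least |J|/2, admit (name(f), J)
   with counter 0, provided it is absent and a slot is free.

Query e
4: Return the largest counter of a level-h record with the name of e,
   or 0 if there is none.
```

We discuss the space of the core. A record stores its name, its level, its block index modulo $2B$, and its counter in units of $u$, capped at $\Lambda M$. This is $\mathrm O(\log\Lambda)=\mathrm O(\log L)$ bits. The surviving instances have $\mathrm O(\kappa+L^2)$ slots in total. Everything else takes $L^{\mathrm O(1)}$ bits, with an exponent independent of $\kappa$. We choose $\kappa$ larger than this overhead, so the core uses $\mathrm O(\kappa\log L)$ bits. The full algorithm, given in Appendix A.3, hashes the elements into groups and runs one core per group.

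## 4 Conclusions

For $\log^CN\le\epsilon^{-2}\le N^{0.9}$, estimating a frequency within $\epsilon\sqrt{F_2}$ in one pass over an insertion-only stream takes $\Theta(\log\log N)$ bits for each of $\epsilon^{-2}$ counters. The lower bound is the logarithm of the number of frequency classes that share the second moment.

We have not determined the optimal additive term for larger $\epsilon$. It is also open whether, for a given frequency distribution, the cost per counter is governed by the entropy of the shares of $F_2$ held by its classes.

## A Supplemental Proofs

### A.1 Proof of Theorem 3.1

Let the algorithm use $s$ bits, and put $A=s/k$. Fix all its random bits, attaching any fresh coins to the pair (round, element) at which they are used. Our bounds hold for every such choice. The state $Z_t$ after round $t$ is now a function of $Z_{t-1}$ and the elements of that round.

Information is measured in nats. Unless stated otherwise, expectations are over $e$, $a$, $r$ and the background stream. Put
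$$H^2(P,Q)=\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2,\qquad \psi(x)=x\ln x-x+1 .$$
We use the following standard facts.

- $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$.
- $H^2$ and $\mathrm{KL}$ are jointly convex and do not increase under a Markov kernel.
- For a bit $X$ of mean $p$, we have $\mathrm I(Z;X)\ge p\,\mathrm{KL}(P_{Z|X=1}\|P_Z)$.
- Further conditioning on variables that are conditionally independent of $X$ cannot decrease the information about $X$.

**Inspections.** Let $\mathcal X$ be the collection of all bits of level at least 1. Define
$$\ell_t=\frac{\Pr[Z_t\mid Z_{t-1},\mathcal X,X(e,\{t\})=1]}{\Pr[Z_t\mid Z_{t-1},\mathcal X]},\qquad \lambda_J=\prod_{t\in J}\ell_t .$$
The value $\ell_t$ depends only on $Z_{t-1}$, $Z_t$ and the bits in $\mathcal X$ whose blocks contain $t$. Its conditional mean given $\mathcal X,Z_0,\dots,Z_{t-1}$ is 1. Planting $e$ in a set of disjoint blocks multiplies the probability of $(\mathcal X,Z_0,\dots,Z_\tau)$ by the product of their $\lambda_J$.

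Put $\eta=g^{-3}$. Call $J$ *inspected* if $\lambda_J<1-\eta$. Let $\chi_a$ be the number of level-$(a+1)$ blocks that contain at least two inspected level-$a$ blocks.

**Lemma A.1.** $\mathrm E[\chi_a]\le864\,g^{10}A/D$.

*Proof.* Given $Z_{t-1}$ and $\mathcal X$, the bits $X(f,\{t\})$ are independent. Hence
$$\sum_f\mathrm I(Z_t;X(f,\{t\})\mid Z_{t-1},\mathcal X)\le s .$$
Averaging over $e$ and summing over $t$ gives
$$\sum_t\mathrm E[\ell_t\ln\ell_t]\le\frac{s\tau}{Np_0}=16\gamma^2A. \tag{1}$$

Put $U_0=1$ and $U'_t=U_{t-1}\ell_t$. If $|U'_t-1|>\eta/3$, we *mark* round $t$ and put $U_t=1$. Otherwise we put $U_t=U'_t$. Conditionally on the past, the mean of $\psi(U'_t)$ is $\psi(U_{t-1})$ plus $U_{t-1}$ times the mean of $\ell_t\ln\ell_t$. Since $U_{t-1}\le2$,
$$\mathrm E[\psi(U'_t)]\le\mathrm E[\psi(U_{t-1})]+2\,\mathrm E[\ell_t\ln\ell_t].$$
At a marked round, $\psi(U'_t)-\psi(U_t)\ge\eta^2/27$. Since $\psi\ge0$, summing over $t$ and using (1) bounds the expected number of marks by $54\eta^{-2}\cdot16\gamma^2A=864g^{10}A$.

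A block without a mark has $\lambda_J\ge(1-\eta/3)/(1+\eta/3)\ge1-\eta$, so it is not inspected. Let $q_a$ be the number of level-$a$ blocks containing a mark. Then $\chi_a\le q_a-q_{a+1}$. Thus $\sum_{a=1}^D\chi_a$ is at most the number of marks. The marks do not depend on $a$, so averaging over $a$ proves the lemma. ∎

**Retained information.** Fix $e,a,r$ and a window $w$. Let $\mathcal G_w$ consist of the bits whose blocks end before $w$, together with the bits of level greater than $a$ whose blocks contain $w$. Condition on $\mathcal G_w$. The state at the start of $w$ is then fixed, and the inputs in the level-$a$ blocks of $w$ are independent.

For $1\le i\le r$, let $t_i$ be the last round of the $i$-th period of $w$. We define two laws and two kernels.

- $\mu_i^0$ is the law of $Z_{t_i}$ when nothing is planted in $w$.
- $\mu_i^1$ is its law when only the $i$-th burst is planted, at its random position.
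- $K_i(z)$ is the law of $Z_{\max w}$, starting from $Z_{t_i}=z$, when nothing more is planted.
- $\overline K_i(z)$ is that law when bursts $i+1,\dots,r$ are planted at their random positions.

Put $\alpha_{w,i}=\mathrm{KL}(\mu_i^1\|\mu_i^0)$ and $\beta_{w,i}=\mathrm{KL}(\mu_i^1K_i\|\mu_i^0K_i)$.

**Lemma A.2.** $\mathrm E\big[\sum_{w,i}\alpha_{w,i}\big]\le16A$ *and* $\mathrm E\big[r\sum_{w,i}\beta_{w,i}\big]\le16A/\log_2g$.

*Proof.* Let $J$ have level between 1 and $D$, and let $t\ge\max J$. Let $\mathcal H_{J,t}$ consist of the bits whose blocks end before $J$ starts or end after round $t$. Put
$$\iota(f,J,t)=\mathrm I(Z_t;X(f,J)\mid\mathcal H_{J,t}).$$
For fixed $t$, condition on the bits whose blocks end after $t$, and order the others by the last round of their blocks. In the chain rule, the term of $X(f,J)$ is conditioned on a set of other bits containing $\mathcal H_{J,t}$. That term is therefore at least $\iota(f,J,t)$. The terms sum to at most $s$, so
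$$\sum_{f,J,t}\iota(f,J,t)\le s\tau. \tag{2}$$

Let $J$ be one of the $\gamma$ possible positions of the $i$-th burst in $w$, and let $\max J\le t<t'\le\max w$. Then $\mathcal G_w\subseteq\mathcal H_{J,t}$. Given $\mathcal H_{J,t}$, the state $Z_{t'}$ is a function of $Z_t$. Consequently
$$\mathrm I(Z_{t'};X(e,J)\mid\mathcal G_w)\le\iota(e,J,t).$$
Planting $J$ has the same effect on the stream as conditioning on $X(e,J)=1$. So the divergence that it causes at time $t'$, averaged over $\mathcal G_w$, is at most $\iota(e,J,t)/p_a$.

For $\alpha_{w,i}$, take $t'=t_i$ and average over $t-\max J\in[0,\gamma R^a)$. For $\beta_{w,i}$, take $t'=\max w$ and average over $t-\max J\in[\gamma rR^a,2\gamma rR^a)$. By convexity over the position $J$, the means of $\alpha_{w,i}$ and $r\beta_{w,i}$ over $\mathcal G_w$ are each at most
$$\frac1{\gamma^2p_aR^a}\sum_J\sum_t\iota(e,J,t),$$
with $t$ in the respective range.

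Sum over $w,i$ and average over $e,a$. Since $1/(NDp_aR^a)=\tau/(kT^2)$, inequality (2) gives the bound $s\tau^2/(\gamma^2kT^2)=16A$. For $\beta$, the ranges belonging to the $\log_2g$ values of $r$ are disjoint. Averaging over $r$ therefore gains a factor $\log_2g$. ∎

The next lemma lets us add $\ell_1$ errors along a hybrid argument without losing a factor $r$.

**Lemma A.3.** *Suppose that distributions $P_0,\dots,P_r$ and $Q_i,Q'_i$ satisfy $\|P_{i-1}-Q_i\|_1+\|Q'_i-P_i\|_1\le\varepsilon_i$ for $1\le i\le r$. Then*
$$H^2(P_0,P_r)\le2r\sum_iH^2(Q_i,Q'_i)+2\sum_i\varepsilon_i .$$

*Proof.* Evaluate all distributions at one point. Put $d_i=|\sqrt{Q_i}-\sqrt{Q'_i}|$ and $v_i=|P_{i-1}-Q_i|+|Q'_i-P_i|$. For nonnegative numbers, $\sqrt{(x+d)^2+v}\le d+\sqrt{x^2+v}$. Hence, for every $v\ge0$,
$$\sqrt{P_{i-1}+v}\le d_i+\sqrt{P_i+v+v_i}.$$
Iterating this, and then reversing the sequence, gives
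$$|\sqrt{P_0}-\sqrt{P_r}|\le\sum_id_i+\Big(\sum_iv_i\Big)^{1/2}.$$
Square, apply Cauchy–Schwarz, and sum over the points. ∎

Still conditioning on $\mathcal G_w$, let $P_i$ be the law of $Z_{\max w}$ when only bursts $i+1,\dots,r$ are planted in $w$. Put $h_w=H^2(P_0,P_r)$. This compares the fully planted window with the background window.

**Lemma A.4.** $\mathrm E\big[\sum_wh_w\big]=\mathrm O(A/\log g)$.

*Proof.* Fix $i$ and omit it from $\mu$, $K$ and $\overline K$. We have $P_{i-1}=\mu^1\overline K$ and $P_i=\mu^0\overline K$.

Starting from $Z_{t_i}=z$, a *continuation* consists of the states in the rest of $w$ and the bits of levels $1,\dots,a$ in that part. Call it *bad* if at least two of its level-$a$ blocks are inspected. Let $b(z)$ be the background probability of a bad continuation, and put $\pi_{w,i}=\sum_z\mu^0(z)b(z)$.

Consider a continuation that is not bad. The later bursts avoid its inspected block, if it has one, with probability at least $1-1/\gamma$. So planting them at random multiplies its probability by at least
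$$(1-1/\gamma)(1-\eta)^r\ge1-\delta,\qquad\text{where }\delta=2/\gamma .$$

Let $K^\circ(z)$ be the part of $K(z)$ coming from continuations that are not bad. Then $\overline K(z)-(1-\delta)K^\circ(z)$ is a nonnegative measure of mass $\delta+(1-\delta)b(z)$. Normalize it to a distribution $V(z)$, and put $\widehat K=(1-\delta)K+\delta V$. By construction,
$$\|\widehat K(z)-\overline K(z)\|_1\le2b(z).$$

Apply Lemma A.3 with $Q_i=\mu^1\widehat K$ and $Q'_i=\mu^0\widehat K$. Convexity and data processing give
$$H^2(Q_i,Q'_i)\le\beta_{w,i}+\delta\alpha_{w,i}.$$
For the $\ell_1$ errors, write $\alpha_{w,i}=\sum_z\mu^0(z)\psi(\mu^1(z)/\mu^0(z))$. Since $\psi(x)\ge x(\ln x-1)$, the set where $\mu^1>g\mu^0$ has $\mu^1$-measure at most $\alpha_{w,i}/(\ln g-1)$. Thus
$$2\sum_z(\mu^1(z)+\mu^0(z))\,b(z)\le2(g+1)\pi_{w,i}+\frac{2\alpha_{w,i}}{\ln g-1},$$
and the right side can serve as $\varepsilon_i$. We obtain
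$$h_w\le\sum_i\Big(2r\beta_{w,i}+2r\delta\,\alpha_{w,i}+\frac{4\alpha_{w,i}}{\ln g-1}+4(g+1)\pi_{w,i}\Big). \tag{3}$$

Since $r\delta\le1/g$, Lemma A.2 bounds the expected total of the first three terms by $\mathrm O(A/\log g)$. For the last term, a level-$(a+1)$ block contains $R/(4\gamma)=g$ pairs $(w,i)$. A bad continuation for any of them makes that block count in $\chi_a$. By Lemma A.1,
$$\mathrm E\Big[\sum_{w,i}\pi_{w,i}\Big]\le g\,\mathrm E[\chi_a]\le864A/g^2 .$$
So the last term of (3) contributes $\mathrm O(A/g)$. ∎

To combine the windows we use a known kind of inequality [14, 15], and include a proof.

**Lemma A.5.** *Let $P,Q$ be the laws of two finite Markov chains with the same initial state. Let $\sigma$ be the expectation under $P$ of the sum of the squared Hellinger distances between their transitions from the visited states. Then $\mathrm{TV}(P,Q)\le3\sigma^{1/3}$.*

*Proof.* We may assume $0<\sigma<1$. Put $\theta=\sigma^{2/3}$. Let $Q'$ use the transitions of $Q$ while the running sum, including the coming step, is at most $\theta$. Afterwards it uses those of $P$.

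A step with squared distance $d$ has affinity $1-d/2$. Backward induction on the remaining budget shows that $P$ and $Q'$ have affinity at least $1-\theta/2$. Hence $\mathrm{TV}(P,Q')\le\sqrt\theta$.

The sum exceeds $\theta$ with probability at most $\sigma/\theta$ under $P$, and hence at most $\sigma/\theta+\sqrt\theta$ under $Q'$. Outside this event $Q$ and $Q'$ agree. Therefore $\mathrm{TV}(P,Q)\le2\sqrt\theta+\sigma/\theta=3\sigma^{1/3}$. ∎

*Proof of Theorem 3.1.* Condition on $e,a,r$ and on all bits of level greater than $a$. For both streams, the states at the ends of the windows form a Markov chain. The squared distance between the two transitions in window $w$ is $h_w$. By Lemmas A.4 and A.5 and Jensen's inequality, the average total variation distance between the final states is $\mathrm O((A/\log g)^{1/3})$. This is at most $1/10$ when $A\le c\log_2g$ for a small constant $c$. ∎

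### A.2 Proof of Theorem 3.2 and Corollary 3.3

In the background stream, $n_f\le\sum_J|J|X(f,J)$. The mean and the variance of this sum are each at most $2kT^2/N$. Hence $\mathrm E[F_2]\le4kT^2$.

With probability at least $0.98$, the background has both $F_2\le400kT^2$ and $n_e=0$. In that case the planted stream has $n_e=T$ and $F_2\le441kT^2$. The length of a stream is at most its $F_2$, so both lengths are at most $N$.

*Proof of Theorem 3.2.* Take $k=1/(2000\epsilon^2)\ge1$. Let $j$ be the largest integer with $441k4^j\le N$, and let $g$ be the largest power of two with $g^{14}\le j$.

On the event above, the permitted error is less than $T/2$. Comparing the output with $T/2$ identifies each of the two streams with probability at least $0.98\cdot2/3>0.65$. The two output laws therefore have distance greater than $1/10$. Theorem 3.1 gives $s=\Omega(k\log g)=\Omega(\epsilon^{-2}\log\log(\epsilon^2N))$. ∎

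*Proof of Corollary 3.3.* Choose $g$ from $j$ in the same way. The probability that some element has two nonzero background bits is at most $N(2kT^2/N)^2/2<0.01$. Otherwise every background frequency is at most $R^D<2^{j/2}$. The planted stream has $e\in C_j$. The algorithm thus identifies each stream with probability at least $0.97\cdot2/3$, and Theorem 3.1 applies. ∎

### A.3 Proof of Theorem 3.4

We use the notation of Section 3.2. Different components use independent randomness. Each sketch is applied to members of a family of polynomially many substreams, and the family does not depend on that sketch's seed. The members are intervals of the stream, possibly restricted to watched arrivals, to elements anchored in a block, or to a cell. With high probability every sketch is correct on its whole family, and we assume this.

We also use repeatedly that the second moments of disjoint parts of a stream sum to at most its second moment.

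The first lemma is a form of the subsampling method of [13].

**Lemma A.6.** *For $\varphi=\varphi_i$, the sum $\Gamma=\sum_f\varphi(n_f)$ can be estimated within an absolute constant factor, with high probability, in $L^{\mathrm O(1)}$ bits.*

*Proof.* We have $\varphi(2y)\le8\varphi(y)$ and $\varphi(\lambda y)\le(L+1)\lambda^2\varphi(y)$ for $\lambda\ge1$. Take nested samples $U_0\supseteq\dots\supseteq U_{L+1}$ of the range, where $U_l$ has rate $2^{-l}$ and different elements are pairwise independent. Let $y_l$ be the largest frequency in $U_l$. Each of the following has probability at least $0.95$.

1. $\max_l2^l\varphi(y_l)\le20\Gamma$. This follows from a union bound over the elements.
2. $\max_l2^l\varphi(y_l)\ge\Gamma/80$. Consider the elements with $\varphi(n_f)\ge\Gamma/(2N)$. Either one attains the bound at $l=0$, or at least 20 attain it in expectation. In the second case apply Chebyshev's inequality.
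3. $\sum_{f\in U_l}\varphi(n_f)\le20(L+2)2^{-l}\Gamma$ for all $l$. This follows from Markov's inequality.

For the maximizing $l$, these imply that $U_l$ has second moment $\mathrm O(L^2y_l^2)$. So (T2) with $\xi=\Theta(1/L)$ gives a lower estimate of at least $y_l/2$. Replacing every $y_l$ by the largest lower estimate in $U_l$ yields a value in $[\Gamma/640,20\Gamma]$. Take the median of $\mathrm O(L)$ repetitions. ∎

Fix an instance that is never discarded. For an arrival $t$, let $P_a(t)$ be the arrivals up to $t$ that are stamped in the last $B2^a$ ticks.

**Lemma A.7.** *The clock never reaches $BM$. Every interval of $2^i\le BM$ ticks has second moment $\mathrm O(L\kappa M2^i/B)$. At every arrival $t$,*
$$\sum_{a=0}^h\ \sum_{f:\ n_f(P_a(t))\ge2^a/4}n_f(P_a(t))=\mathrm O(\sqrt\kappa\rho). \tag{4}$$

*Proof.* Each $\varphi_i$ is superadditive, and geometric summation gives $\sum_i2^i\varphi_i(y)=\mathrm O(By^2)$. Consider the ticks made while $\rho$ has a given value. A level-$i$ block contributes to $\Phi$ during at most $2^{i+1}$ ticks. So the values of $\Phi$ just before these ticks sum to $\mathrm O(B\rho^2)$.

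Each of these values is $\Omega(c_1\sqrt\kappa\rho)$, so there are $\mathrm O(B\rho/(c_1\sqrt\kappa))$ such ticks. Summing over the powers of two $\rho\le\sqrt\kappa M$ gives fewer than $BM$ ticks when $c_1$ is large.

After the loop in step 1, $\Phi=\mathrm O(\sqrt\kappa\rho)$. This remains true after the arrival, because $\varphi_i(y+1)\le8\varphi_i(y)+\varphi_i(1)$ and $\sum_i\varphi_i(1)\le4B\le4\rho$.

The last $2^i$ ticks lie in the present and previous level-$i$ blocks, and $\varphi_i(y+y')\le8(\varphi_i(y)+\varphi_i(y'))$. The first term of $\varphi_i$, considered at the last arrival of an interval, gives the second-moment bound. The second term gives (4). ∎

From now on we condition on the clock.

**Lemma A.8.** *With high probability, the following holds whenever a level-$a$ record stays in its slot during an interval $\Delta$. Let $f$ be any element, and let $y$ be its weight in the record's cell during $\Delta$, taken as zero if $f$ is outside the cell. Suppose that the other elements of the cell have second moment at most $4^a/\Lambda^{12}$ in $\Delta$. Then the amount $z$ added for segments inside $\Delta$ satisfies*
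$$z\le(1+3/\Lambda)y+2^a/10 .$$
*If, in addition, the watched pieces in $\Delta$ have second moment at most $2\Lambda^34^a$, then*
$$z\ge(1-1/\Lambda)y-2^a/10 .$$

*Proof.* For one segment, let $y'$ be the weight of $f$ in the cell, $\zeta$ the norm of the rest of the cell, and $\overline Y$ the rounded value of (T3). We claim
$$y'-2u-9\zeta^2/u\ \le\ \overline Y\ \le\ (1+1/\Lambda)y'+18\Lambda\zeta^2/u .$$
The left side follows from $3\zeta\le u+9\zeta^2/u$. The right side is immediate if $\zeta>u/(6\Lambda)$ or $\overline Y=0$. In the remaining case $y'\ge u/2$, so $3\zeta\le y'/\Lambda$.

The terms involving $\zeta$ sum to $\mathrm O(2^a/\Lambda)$. Closed segments have norm between $0.9w$ and $3w$. Under the additional hypothesis there are at most $3\Lambda^9$ of them in $\Delta$, so the terms $2u$ also sum to $\mathrm O(2^a/\Lambda)$. The two partial segments lose at most $6w$.

For a fixed cell and slot, each segment independently contributes $\Lambda\overline Y\le9\Lambda w$ with probability $1/\Lambda$. By the Chernoff bound, with high probability the total differs from $\sum\overline Y$ by at most
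$$\Lambda^{-1}\sum\overline Y+\mathrm O(L\Lambda^2w).$$
The last term is $o(2^a)$. A union bound covers all cells, slots and runs of consecutive segments. ∎

**Lemma A.9.** *With probability at least $0.9$, the instance returns $n_e\pm\mathrm O(M)$.*

*Proof.* An element belongs to a given cell $(\nu,J)$ with probability $|J|/(M\Lambda^{30})$. By Lemma A.7, the expected second moment of the cell in $W(J)$ is at most
$$\Lambda^{-29}|J|^2 . \tag{5}$$
After conditioning on the seeds of one or two elements, the same bound holds for the remaining elements.

*Step 1: the output is not too large.* At most $\Lambda^3$ blocks contain an anchor of $e$. By (5), the following event $\mathcal Q$ has probability $1-o(1)$: in every cell $(\nu,J)$ containing $e$, the other elements have second moment at most $|J|^2/(4\Lambda^{12})$ in $W(J)$.

Every level-$h$ cell with the name of $e$ contains $e$. Since $n_e\le\sqrt\kappa M$, Lemma A.8 bounds the output by $n_e+\mathrm O(M)$. For the other direction we may assume $n_e\ge220M$.

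*Step 2: an opportunity for admission.* Call the $i$-th occurrence of $e$ *good* if, for every later occurrence $i'$, their stamps differ by at most $B(i'-i)/16$.

At most $16M$ occurrences are not good. To see this, take the first one $i$ and a violating $i'$, remove the indices in $[i,i')$, and continue from $i'$. The stamp differences obtained sum to less than $BM$.

Call a block $J$ of level at most $h$ *rich* if it contains at least $|J|$ good occurrences among the first $216M$. Each such occurrence lies in a maximal rich block. A maximal rich block other than an epoch contains fewer than $2|J|$ of them. Thus either an epoch is rich, or the rich blocks cover at least $100M$ ticks. By Chebyshev's inequality, some rich block contains an anchor of $e$ with probability at least $0.99$.

Choose such a block $J^*$ by a fixed rule, and let $t$ be its $|J^*|$-th good occurrence. Both depend only on the clock and the seed of $e$. By Lemma A.7, the other elements in the sketch of step 3 for $J^*$ have expected second moment $\mathrm O(L\kappa|J^*|^2/B)$. With probability $1-o(1)$ it is at most $|J^*|^2$, and then $e$ passes the admission test at $t$.

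*Step 3: a slot is available.* Condition on the seed of $e$, write $P_a=P_a(t)$, and consider only arrivals up to $t$. Call $J$ *active* if $W(J)$ contains the stamp of $t$. We exclude two kinds of collision.

Call a cell $(\nu,J)$ *crowded* if, after removing any one element, its second moment in $W(J)$ still exceeds $\theta=|J|^2/\Lambda^{12}$. In a crowded cell, the values $v_f=\min(n_f(W(J))^2,\theta)$ satisfy $\sum_{f\ne f'}v_fv_{f'}\ge\theta^2$.

Under $\mathcal Q$, no cell containing $e$ is crowded. With $e$ omitted, pairwise independence and (5) bound the probability for a given cell by $\Lambda^{-34}$. The children of active blocks have at most $\Lambda^{33}$ cells in total. With probability $1-o(1)$, none is crowded.

Call $f$ *disturbed at $J$* if all of the following hold:

- $f$ has an anchor in $J$;
- $n_f(W(J))\ge|J|/2$;
- the rest of its cell has second moment greater than $|J|^2/(4\Lambda^{12})$ in $W(J)$.

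Under $\mathcal Q$, this does not happen in a cell containing $e$, so we may again omit $e$.

Fix $f\ne e$ and $a$ with $n_f(P_a)\ge2^a/4$. Each arrival belongs to $W(J)$ for at most $B$ blocks $J$ of a given level. So at most $2Bn_f(P_a)/2^i$ level-$i$ sub-blocks of active level-$a$ blocks meet the second condition. By (5), each meets the other two with probability at most $(2^i/M)\cdot4\Lambda^{-17}$. Summing with (4), the probability of any such disturbance is $o(1)$.

Assume that neither kind of collision occurs. Trace a record $(\nu,J_a)$ present during arrival $t$ back through its promotions $J_b\subset\dots\subset J_a$, to the admission of an element $f_0$ at $J_b$. We claim $n_{f_0}(P_a)\ge2^a/4$. This is clear if $a=b$.

Otherwise the cell $(\nu,J_{a-1})$ is not crowded. Since its record was promoted, Lemma A.8 gives an element $f$ in it with $n_f(W(J_{a-1}))\ge2^a/4$. Suppose that $f$ belongs to $(\nu,J_i)$ and $n_f(W(J_i))\ge2^i/2$, where $b<i<a$. Since $f$ is not disturbed, the elements of $(\nu,J_{i-1})$ other than $f$ have second moment at most $4^{i-1}/\Lambda^{12}$. Lemma A.8 then gives the same two properties for $i-1$.

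We thus reach $i=b$. There $f=f_0$, because $f_0$ has at least $2^b/2$ occurrences in $J_b$ and would otherwise disturb $f$. This proves the claim.

Every level-$a$ record can therefore be assigned to an element $f$ with $n_f(P_a)\ge2^a/4$, and to an anchor of $f$ in a block $J'$ containing at least $|J'|/2$ of its occurrences in $P_a$. The element, the anchor and the level determine the record. For fixed $f$ and $a$, these blocks $J'$ cover at most $2n_f(P_a)$ ticks, and each tick is an anchor with probability $1/M$.

By (4), the expected number of possible records assigned to elements other than $e$ is $\mathrm O(\sqrt\kappa\rho/M)$. For $e$ itself, average over its seed and use its first $216M$ occurrences. This gives $\mathrm O(L)$ possible records in expectation. When $c_2$ is large, the total is below the number of slots with probability at least $0.98$. Then the record with the name of $e$ and block $J^*$ is present after arrival $t$.

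*Step 4: promotion and counting.* Let $t$ be occurrence number $i_0$ of $e$, and let $J^*_a$ be the level-$a$ ancestor of $J^*$.

Another element is watched at level $a$ at some time in $W(J^*_a)$ with probability at most $2B2^a/M$. By Lemma A.7, these elements have expected second moment $\mathrm O(L\kappa B4^a)$ there. With probability $1-o(1)$, it is at most $\Lambda^34^a$ for all $a$.

We show by induction that the record for $J^*_a$ has appeared by occurrence $i_0+4\cdot2^a$. Step 3 gives the base case. Let $a<h$. Since $i_0$ is good, all occurrences up to $i_0+8\cdot2^a$ come before $W(J^*_a)$ ends. If the record were not promoted by then, it would stay through $4\cdot2^a$ occurrences of $e$. By $\mathcal Q$ and Lemma A.8, its counter would gain at least $2^a$, a contradiction.

So a level-$h$ record for $e$ exists by occurrence $220M$, and it is never removed. By Lemma A.8, its final counter is at least
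$$(1-1/\Lambda)(n_e-220M)-M/10=n_e-\mathrm O(M).$$
The failure probabilities sum to $0.03+o(1)$. ∎

*Proof of Theorem 3.4.* By Lemma A.9 and the choice of $M$, the core has error $\mathrm O(\sqrt{F_2/\kappa})$ on any fixed prefix, with probability at least $0.9$.

Hash the elements pairwise independently into $G=\lceil c_3\epsilon^{-2}/\kappa\rceil$ groups, for a large constant $c_3$. Each group runs a core and also *holds* at most one element, using independent copies of (T1) and (T2). An arriving element that is not held replaces the held one if its lower estimate is at least $0.9$ times the estimated norm of the group. Its counter starts at the core's present estimate and counts exactly afterwards. A query is answered by this counter if the element is held, and by the core otherwise. The core's estimates are rounded to integers.

Let $x$ be the final norm of the other elements in the group of $e$. With probability at least $0.95$, we have $x^2\le20F_2/G$. Once $e$ arrives with $n_e\ge5x$, it is held and is never replaced. So the core estimate used in the answer is taken at a time when the group has norm at most $6x+1$. That time is independent of the core's randomness.

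If $x=0$, rounding makes the answer exact. Otherwise $x\ge1$, and the error is $\mathrm O(x/\sqrt\kappa)$, which is at most $\epsilon\sqrt{F_2}$ when $c_3$ is large. The success probability exceeds $2/3$. The space is
$$\mathrm O(G\kappa\log L)=\mathrm O(\epsilon^{-2}\log\log N+\log^CN).$$
∎
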